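# The Exact Throughput Threshold of Joint Caching and Routing Over Lossy Networks With Large Caches

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how much throughput a polynomial-time algorithm can guarantee in a lossy cache network when placement and routes are chosen together and caches are large. Items have equal size and are stored uncoded. Packet losses are independent, with known and possibly asymmetric rates. Suppose the best placement and routing satisfy a fraction $\rho$ of the requests. We give a randomized algorithm that respects all capacities and satisfies, in expectation, a fraction at least $(1-C^{-1/2})\,\Theta(\rho)$, where $C$ is the smallest positive cache size and**

$$\Theta(\rho)=\Big(1-\frac1e\Big)\rho+\frac{\rho^3}{e}.$$

**Unless NP = RP, no polynomial-time algorithm exceeds $\Theta(\rho)$ by a constant, for any rational $\rho\in(0,1)$ and any cache size. With fixed routes the corresponding threshold is $(1-1/e)\rho$. The main step is a rounding theorem that preserves every caching probability and gives each individual request the guarantee $\Theta$, without knowing the demand.**

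***Index Terms*—Cache optimization, lossy links, throughput, dynamic routing, approximation threshold.**

## I. Introduction

In a network with unreliable links, a cache does more than shorten a route. It raises the probability that a request is answered at all. Chu, Yu, Lui and Lin [1] made this probability an optimization objective and asked how the resulting throughput can be maximized. For fixed routes they obtained a $(1-1/e)$-approximation by reduction to the caching-gain problem of [2]. They left dynamic routing open.

The factor $1-1/e$ extends to dynamic routing, because throughput remains submodular in the placement [6]. However, this guarantee ignores the network. A request that misses all its nearby caches can still reach a replica serving a neighbor. A round trip also crosses each link in both directions, so its success probability is symmetric in the two endpoints even when the link losses are not. Neither fact is captured by submodularity.

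We determine exactly what these two facts are worth when caches are large, as is natural for packet-sized items. Our contributions are as follows.

1) We round any fractional placement of an item while preserving its marginals. A request with fractional success probability $\tau$ then succeeds with probability at least $\Theta(\tau)$ (Theorem 1).

2) We obtain a feasible placement with expected normalized throughput at least $(1-C^{-1/2})\Theta(\rho)$ on every topology (Theorem 2). An adaptive version handles unknown demand when cache updates are free (Corollary 1).

3) We prove that $\Theta$ cannot be improved unless NP = RP, even with identical links and equal caches. With fixed routes, $(1-1/e)\rho$ cannot be improved (Theorem 3).

To our knowledge, the best bounds available from earlier work are two straight lines. Submodular maximization gives $(1-1/e)\rho$. The recent optimal rounding for metric $k$-median [10], [11], applied to failure probabilities, gives $1-(1+2/e)(1-\rho)$ for large caches. These lines are the tangents of $\Theta$ at $0$ and $1$, and $\Theta$ is strictly above both in between. At $\rho=2/3$ each line gives $0.421$, whereas the threshold is $0.530$.

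Our rounding process is adapted from [9]–[11]. The main new ingredient is an inequality for probabilities that multiply along routes (Lemma 3), which we prove in full. Our results concern throughput alone, the case $\alpha=1$ of [1].

Section II presents the model, and Section III gives the algorithm and its analysis. Section IV proves tightness. Section V discusses related work and Section VI concludes.

## II. Model and Problem Description

### A. Model

We use the network model of [1]. The graph $G(V,E)$ has bidirectional links. A packet sent over $(u,v)$ is lost with probability $f_{uv}$, independently of other transmissions. Item $i$ is stored permanently at a nonempty server set $\mathcal S_i$. In addition, node $v$ can cache $C_v\ge0$ items. Let $C$ be the smallest positive $C_v$.

Requests $(i,s)$ for item $i$ at source $s$ have rates $\lambda_{(i,s)}$, normalized to sum to one. A request may take any path to a node holding its item, and the data returns along the reverse path. It is satisfied if neither packet is lost. The best round-trip success probability between $u$ and $v$ is

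$$A_{uv}=\max_{p:\,u\leadsto v}\ \prod_{(h,w)\in p}(1-f_{hw})(1-f_{wh}).$$

These values come from a shortest-path computation and satisfy

$$A_{uu}=1,\qquad A_{uv}=A_{vu},\qquad A_{uw}\ge A_{uv}A_{vw}.\tag{1}$$

### B. Problem Formulation

Let $O_i\supseteq\mathcal S_i$ be the set of nodes holding item $i$. Under optimal routing, the normalized throughput, or *demand satisfaction ratio*, is

$$\mathrm{DSR}=\sum_{(i,s)}\lambda_{(i,s)}\max_{v\in O_i}A_{sv}.$$

Let $\rho^*$ be its maximum over feasible placements.

A *fractional placement* $Y$ has entries $y_{vi}\in[0,1]$, with $y_{vi}=1$ for $v\in\mathcal S_i$ and $\sum_{i:v\notin\mathcal S_i}y_{vi}\le C_v$. Define

$$\rho_{(i,s)}(Y)=\max\Big\{\sum_v x_vA_{sv}:\ 0\le x_v\le y_{vi},\ \sum_vx_v=1\Big\}.\tag{2}$$

Maximizing $\sum\lambda_{(i,s)}\rho_{(i,s)}(Y)$ is a linear program, and its value is at least $\rho^*$.

## III. Solution

### A. Algorithm and Guarantees

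We round each item separately. Let $y\in[0,1]^V$ be its fractional placement, and put $\delta_{uh}=1-A_{uh}$.

**Rounding procedure.** Start with $z=y$, $t=0$ and $O=\emptyset$. While $Z=\sum_uz_u\ge1$, do the following.

1. Advance $t$ by an exponential random variable of rate $Z$. Set $\nu=e^{-t}$ and $P=\frac12-\frac\nu3+\frac{\nu^2}6$.
2. For each $u$ with $z_u>0$, choose a radius $r_u>0$ such that
$$k_{uh}=\min\{1,\ (1-\delta_{uh}/r_u)^+/P\}\qquad\text{satisfies}\qquad\sum_hz_hk_{uh}=1 .$$
If the nodes at $\delta$-distance zero from $u$ already have mass at least one, set $r_u=0$ and $k_{uu}=1$ instead. Give the other such nodes a common coefficient that makes the sum one, and all remaining nodes coefficient zero.
3. Draw $h$ with probability $z_h/Z$ and add it to $O$. Replace every $z_u$ by $z_u(1-k_{uh})$.

When $Z<1$, add at most one more node, choosing $u$ with probability $z_u$, and stop.

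The radius exists by continuity, since all coefficients equal one at $r_u=2$. In every case $k_{uu}=1$, and

$$k_{uh}>0\Rightarrow\delta_{uh}\le r_u(1-Pk_{uh}),\qquad k_{uh}<1\Rightarrow\delta_{uh}\ge r_u(1-Pk_{uh}).\tag{3}$$

There are at most $|V|$ iterations, each using polynomially many arithmetic operations. Finite precision is discussed at the end of Section III-B.

**Theorem 1.** *The procedure satisfies $\Pr[u\in O]=y_u$ for all $u$. For every source $s$ and every $x$ with $0\le x\le y$ and $\sum_ux_u=1$,*

$$\mathbb E\max_{u\in O}A_{su}\ \ge\ \Theta\Big(\sum_ux_uA_{su}\Big).$$

The marginals are immediate. In each iteration, both the probability of selecting $u$ and the expected decrease of $z_u$ equal $z_u/Z$. The inequality is proved in Sections III-B and III-C. We first derive its main consequence.

**Theorem 2.** *Any fractional placement $Y$ can be rounded in polynomial time to a feasible placement in which each request $(i,s)$ succeeds with probability at least $(1-C^{-1/2})\Theta(\rho_{(i,s)}(Y))$. For an optimal $Y$,*

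$$\mathbb E[\mathrm{DSR}]\ge(1-C^{-1/2})\,\Theta(\rho^*).$$

*Proof:* Round the items independently. Each overfull cache $v$ then keeps a uniformly random subset of $C_v$ of its items.

Condition on the rounding of item $i$, and let $v$ be the best holder for $s$. If $v\in\mathcal S_i$, this copy stays. Otherwise let $N$ count the other items drawn for the cache at $v$. It is a sum of independent Bernoulli variables with mean and variance at most $C_v$. The copy is evicted with probability

$$\mathbb E\frac{(N+1-C_v)^+}{N+1}\le\frac{1+\mathbb E(N-\mathbb EN)^+}{C_v+1}\le\frac{1+\sqrt{C_v}/2}{C_v+1}\le C_v^{-1/2}.$$

Theorem 1 gives the first claim. The second follows because $\Theta$ is increasing and convex. □

### B. Potential-Based Analysis

Fix a source $s$ and write $a_u=A_{su}$. Let $\mathcal V(t,z,b)$ be the expected maximum of $b$ and the values $a_h$ of all nodes selected from state $(t,z)$ onward. This function is nondecreasing in $b$. Write $\mathcal V_h$ for its value just after $h$ is selected, with $b$ replaced by $b_h=\max\{b,a_h\}$.

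We prove lower bounds on $\mathcal V$ by induction on the support size of $z$. If $Z<1$, then for every $0\le x\le z$,

$$\mathcal V\ge b+\sum_ux_u(a_u-b)^+.\tag{4}$$

If $Z\ge1$, then $\mathcal V(t)=\int_t^\infty e^{-Z(t'-t)}\sum_hz_h\mathcal V_h(t')\,dt'$. A bounded, continuously differentiable function $\Phi(t)$ is therefore a lower bound provided that, at all times,

$$\partial_t\Phi+\sum_hz_h(\mathcal V_h-\Phi)\ge0.\tag{5}$$

**Lemma 1.** *If $0\le x\le z$ and $\sum_ux_u\le m$, then $\mathcal V\ge b+Q/(1+m)$, where $Q=\sum_ux_u(a_u-b)^+$.*

*Proof:* The terminal case is (4). Otherwise split $z_h=x_h+(z_h-x_h)$. On the first part use $\mathcal V_h\ge b+(a_h-b)^+$. On the second use the induction hypothesis for the vector $(x_u(1-k_{uh}))_u$, with the same $b$ and $m$. Since $\sum_h(z_h-x_h)(1-k_{uh})\ge Z-m-1$, we obtain

$$\sum_hz_h\mathcal V_h\ge Zb+Q+\frac{Z-m-1}{1+m}Q=Z\Big(b+\frac Q{1+m}\Big).\qquad\square$$

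**The potential.** Define

$$H(m)=\int_0^1(1-e^{-m\theta})\,d\theta .$$

This function is increasing and concave, and $(1+m)H+mH'=m$. Also,

$$H(1)=\tfrac1e,\quad H'(1)=1-\tfrac2e,\quad H''(1)=\tfrac5e-2,\quad H'(m)\le\tfrac12-\tfrac m3+\tfrac{m^2}8 .$$

For $m\in[0,1]$ and $\zeta=0.04$, put

$$c(t,m)=\begin{cases}H(\nu)+H'(\nu)(m-\nu),&m\le\nu,\\ H(m)+\zeta(m-\nu)^2,&m\ge\nu.\end{cases}$$

Write $c'=\partial_mc$. Since $H''<-0.16$ on $[0,1]$, the function $c$ is nonnegative, increasing and concave in $m$. It satisfies

$$c'\le H'(\nu)\le P\le\tfrac12,\qquad c\le(1+m)/4.\tag{6}$$

For the last bound, $c$ lies below the tangent of $H$ at $\nu$. That tangent is at most $3/e-1$ at $m=0$, and at most $1/2$ at $m=1$.

For $m>0$, the differential equation for $H$ gives

$$c+c'+\frac{c-\partial_tc}m=1+S,\qquad S=\begin{cases}H'(\nu)(m-\nu)^2/m,&m\le\nu,\\ \zeta(m-\nu)^2(1+3/m),&m\ge\nu.\end{cases}\tag{7}$$

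Consider a vector $x$ with mass $m=\sum_ux_u\in(0,1]$ and mean value $\tau=\sum_ux_ua_u/m$. Set $\bar g=\tau-\tau^3$ and

$$\Phi(t,x,b)=m\tau+(1-m)b-c(t,m)\,m\bar g .$$

For $x=0$, set $\Phi=b$.

**Lemma 2.** *If $0\le x\le z$ and $\sum_ux_u\le1$, then $\mathcal V(t,z,b)\ge\Phi(t,x,b)$.*

At $t=0$, $m=1$ and $b=0$, we have $\Phi=\tau-(\tau-\tau^3)/e=\Theta(\tau)$. Thus Lemma 2 completes the proof of Theorem 1.

Its proof rests on an inequality about pairs of values $a,a'\in[0,1]$. Write $\varepsilon=a-\tau$ and $\varepsilon'=a'-\tau$. Call $a$ *high* if $a\ge\tau$, and *low* otherwise. Define

$$g=(1-3\tau^2)a+2\tau^3,\qquad\Gamma=\frac{g+\bar g}2,\qquad W=cg+mc'\bar g,\qquad\xi=(1-2\tau^2)a+\tau^3 .$$

The remaining quantities depend on the type of $a$:

| | $X$ | $D$ | $J$ |
|---|---|---|---|
| $a$ low | $\xi-a^2\varepsilon'$ | $0$ | $0$ |
| $a$ high | $\xi-(2\tau a-\tau^2)\varepsilon'$ | $(a-a')^+$ | $(\tau^3-a')^+$ |

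Finally, put

$$R=\tfrac14\big[(3-m)D+(1+m)J\big].$$

The function $g$ is the tangent of $a-a^3$ at $\tau$, so $g\ge0$. We also have $X\ge a(1-aa')$. For low $a$ this follows from $a(1-aa')=\xi-\tau\varepsilon^2-a^2\varepsilon'$. For high $a$ it follows from $X=a-(2\tau a-\tau^2)a'$.

**Lemma 3.** *Let $m,\nu\in(0,1]$. Let $u,w$ be independent samples from a finite distribution, with $a=a_u$, $a'=a_w$ and $\mathbb Ea_u=\tau$. For arbitrary $q=q_u\in[0,1]$ and $k=k_{uw}\in[0,1]$,*

$$\mathbb E\Big[(1-Pq)\frac{1-k}{1-Pk}X+c'q(1-mk)\Gamma+kW-(1-k)R\Big]\le(1+S)\bar g .\tag{8}$$

*Proof of Lemma 2, given Lemma 3:* The terminal case follows from (4), and the case $m=0$ is trivial. We verify (5). Let $\mathbb E$ average over independent $u,w$ drawn from $x/m$, and put $\bar k_u=\mathbb E_wk_{uw}$.

We will use one consequence of the concavity of $a-a^3$. Any nonnegative vector $x'$, with mass $m'$ and mean value $\tau'$, satisfies

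$$m'(\tau'-\tau'^3)\le\sum_ux'_ug_u.\tag{9}$$

Again split $z_h=x_h+(z_h-x_h)$.

*The weights $x_h$.* We claim that

$$\mathcal V_w\ge a_w+\sum_ux_u(1-k_{uw})R(a_u,a_w).$$

If $a_w>\tau^3$, use Lemma 1 with $b=a_w$ and the inequality $1/(1+m)\ge(3-m)/4$.

If $a_w\le\tau^3$, apply the induction hypothesis with $b=a_w$ to the vector $x_u(1-k_{uw})$ restricted to high nodes. By (9) and the monotonicity of $c$, each unit of this vector contributes at least $D-cg$. For high $a$ we have $g\le a-\tau^3=D-J$. Hence $D-cg\ge R$ by (6), which proves the claim.

Summing the claim gives

$$\sum_wx_w(\mathcal V_w-\Phi)\ge m(1-m)(\tau-b)+m^2c\bar g+m^2\,\mathbb E[(1-k)R].\tag{10}$$

*The weights $z_h-x_h$.* Apply the induction hypothesis to the whole vector $x_u(1-k_{uh})$ and to $b_h$. Put

$$\Delta_h=\sum_ux_uk_{uh},\qquad U_h=\sum_ux_uk_{uh}g_u .$$

By (9) and the concavity of $c$, the last term of the new potential has magnitude at most $(c-c'\Delta_h)(m\bar g-U_h)$. Since $b_h\ge b$,

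$$\mathcal V_h-\Phi\ge\sum_ux_uk_{uh}(b_h-a_u+W_u)-c'\Delta_hU_h .$$

Symmetrizing and using $2k_{uh}k_{wh}\le k_{uh}^2+k_{wh}^2$ gives

$$\Delta_hU_h\le m\sum_ux_uk_{uh}^2\Gamma_u .$$

For fixed $u$, the weights $(z_h-x_h)k_{uh}$ sum to $1-m\bar k_u=(1-m)+m(1-\bar k_u)$. Let $q_u$ be the mean of $k_{uh}$ under these weights, or zero if they all vanish. Whenever $k_{uh}>0$, (1) and (3) give

$$b_h\ge a_u\big(1-r_u(1-Pk_{uh})\big).$$

The weighted mean of $b_h$ is thus at least both $b$ and $a_u(1-r_u(1-Pq_u))$. Use the first bound on weight $1-m$ and the second on weight $m(1-\bar k_u)$. This yields

$$\begin{aligned}\sum_h(z_h-x_h)(\mathcal V_h-\Phi)\ge{}&-m(1-m)(\tau-b)-m^2\,\mathbb E[(1-k)a_ur_u(1-Pq_u)]\\&+m\,\mathbb E[(1-mk)(W_u-mc'q_u\Gamma_u)].\end{aligned}\tag{11}$$

*Combining the two parts.* By (1), $\delta_{uw}\le1-a_ua_w$. The second implication in (3) then gives

$$(1-k)a_ur_u\le\frac{1-k}{1-Pk}X .$$

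Add (10), (11) and $\partial_t\Phi=-m\bar g\,\partial_tc$. The terms containing $b$ cancel. By (7) and $\mathbb EW=(c+mc')\bar g$, the sum is at least $m^2$ times the right side of (8) minus its left side. This is nonnegative by Lemma 3. □

*Remark (precision).* We count exact arithmetic operations and exponential samples at unit cost. The analysis uses only $H'(\nu)\le P\le\frac12-\frac\nu3+\frac{\nu^2}6$, so $P$ may be chosen rational. One may also round $z$ down to $B$ bits after each iteration. This cannot increase the marginals. The bounds in Lemmas 1 and 2 are Lipschitz in $x$, so the total loss is $O(|V|^22^{-B})$.

### C. Proof of the Pair Inequality

If $\tau\in\{0,1\}$, then $a=\tau$ almost surely and $X=g=\bar g=0$, so (8) holds. Assume $0<\tau<1$, and write $\sigma=1-\tau$. Let $\mathcal E_q$ be the bracketed expression in (8). It is affine in $q$, so it suffices to bound $\mathcal E_0$ and $\mathcal E_1$.

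We first eliminate $m$ and $\nu$. We then bound the resulting expressions pointwise by functions with known means. All decimal constants in the definitions below are exact.

**Step 1: Eliminating $m$ and $\nu$.** Define

$$\begin{aligned}F_1&=\tfrac{1-k}{1-k/3}X+k(0.37g+0.285\bar g)-(1-k)\tfrac{D+J}2,\\F_2&=\tfrac{1-k}{1-k/2}X+k(0.37g+0.365\bar g)-(1-k)\tfrac{D+J}2-0.04g-0.08\bar g,\\F_3&=\tfrac{1-k}{1-k/2}X+k(0.11g+0.17\bar g)-(1-k)\tfrac{3D}4,\\F_4&=F_1+(1-k)\tfrac{\Gamma-X}2 .\end{aligned}$$

Since $c'\le P$,

$$\mathcal E_1\le(1-P)\tfrac{1-k}{1-Pk}X+P(1-k)\Gamma+kW'-(1-k)R,\qquad W'=W+(1-m)c'\Gamma.\tag{12}$$

On the range $m\le\nu$, the quantities $W$ and $W'=(c-mc')g+(1+m)c'\Gamma$ are nondecreasing in $m$. The quantity $R$ is nonincreasing, because $D\ge J$. Also $S\ge0$, with equality at $m=\nu$. We may therefore assume $m\ge\nu$.

Put $\omega=(m-\nu)/m$ and

$$\Lambda=\zeta(m-\nu)^2g+\zeta m\omega^2(g+2\bar g).$$

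Then $\Lambda\ge0$ and $\mathbb E\Lambda=S\bar g$. We claim that

$$\mathcal E_0-\Lambda\le m(1-\omega^2)F_1+m\omega^2F_2+(1-m)F_3,\tag{13}$$

$$\mathcal E_1-\Lambda\le(1-2P)F_1+2PF_4.\tag{14}$$

For (13), note that $1/(1-Pk)$ is increasing and convex in $P$, and

$$P\le\tfrac12-\tfrac\nu3+\tfrac{\nu^2}{6m}=\tfrac13m(1-\omega^2)+\tfrac12m\omega^2+\tfrac12(1-m).$$

The functions $H$ and $mH'$ are concave. Their tangents at $1$, together with $2\omega\le\frac12+2\omega^2$, give

$$c-\zeta(m-\nu)^2\le0.37m+0.11(1-m),$$

$$mc'\le m(0.285+0.08\omega^2)+0.17(1-m).$$

Finally, $R\ge m\frac{D+J}2+(1-m)\frac{3D}4$. These bounds prove (13).

For (14), we first show that $W'-\Lambda\le0.37g+0.285\bar g$. The coefficient of $g$ is at most $H(m)+(1-m)/4\le H(1)$. The coefficient of $\bar g$ is

$$\tfrac{1+m}2H'(m)+\zeta m\big((1+m)\omega-2\omega^2\big)\le\tfrac{1+m}2H'(m)+\tfrac{m(1+m)^2}{200}.$$

For $m\le\frac12$, the two terms are at most $\frac14+\frac m{12}-\frac{7m^2}{96}<0.274$ and $0.006$, respectively. For $m\ge\frac12$, the first term is concave, and its tangent at $1$ bounds it by $0.2643+0.0285(1-m)$. The resulting sum is convex and is below $0.285$ at both endpoints.

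Next, $R\ge(D+J)/2$ and $P(1-P)/(1-Pk)\le1/(3-k)$. Substitute these bounds into (12), using the identity

$$\frac{1-k}{1-Pk}=(1-k)+\frac{Pk(1-k)}{1-Pk}.\tag{15}$$

This gives (14).

**Step 2: Pointwise bounds.** Put $\kappa=0.05+0.275\tau^2$ and $\kappa'=0.335-\kappa$. With $\varepsilon^-=(-\varepsilon)^+$, define

$$T=\kappa'\varepsilon^--0.335\,\varepsilon^++\kappa(\varepsilon')^+,$$

$$L=X+T+\chi\varepsilon',\qquad L'=\frac{X+\xi}2+T+\chi'\varepsilon'.$$

Here $\chi=\chi'=0$ for low $a$. For high $a$,

$$\chi=0.29\,(1+2\tau^2\varepsilon/\bar g),\qquad\chi'=0.2 .$$

For fixed $u$, both $L$ and $L'$ have conditional mean $\xi+\mathbb E_wT$, since $\mathbb E\varepsilon'=0$. Moreover, $\mathbb E\xi=\bar g$ and $\mathbb ET=0$, since $\mathbb E\varepsilon^+=\mathbb E\varepsilon^-$. By (13) and (14), the lemma follows once we prove

$$F_1,F_2,F_3\le L,\qquad F_4\le L'\qquad\text{for all }a,a',k\in[0,1].\tag{16}$$

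For any one of these inequalities, let $\alpha$ and $\beta$ be the right side minus the left side at $k=0$ and $k=1$, respectively. By (15), the inequality reads

$$(1-k)\alpha+k\beta\ge\frac{p\,k(1-k)}{1-pk}X,$$

where $p=\frac13$ for $F_1,F_4$ and $p=\frac12$ for $F_2,F_3$. Multiply by $1-pk=(1-k)+(1-p)k$ and apply Cauchy–Schwarz. It then suffices that $\alpha,\beta\ge0$ and

$$\sqrt{2\alpha}+\sqrt{3\beta}\ge\sqrt X\quad(F_1,F_4),\qquad\sqrt\alpha+\sqrt{2\beta}\ge\sqrt X\quad(F_2,F_3).\tag{17}$$

**Step 3: The functions $F_1,F_2,F_3$.** Call a vector $(X,g,\bar g,D,J,L)$ *valid* if $F_1,F_2,F_3\le L$ for all $k\in[0,1]$. These inequalities are linear in the vector. Hence nonnegative combinations of valid vectors are valid, and increasing $J$ or $L$ preserves validity. Each vector in Table I passes test (17).

**Table I. Valid vectors and their pairs $(\alpha,\beta)$**

| | $(X,g,\bar g,D,J,L)$ | $F_1$ | $F_2$ | $F_3$ |
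|---|---|---|---|---|
| $\mathbf p_1$ | (1, 1, 1, 0, 0, 1) | 0, .345 | .12, .385 | 0, .72 |
| $\mathbf p_2$ | (1, 2, 2, 0, 0, 1.325) | .325, .015 | .565, .095 | .325, .765 |
| $\mathbf p_3$ | (1, 2, 0, 0, 0, 1.01) | .01, .27 | .09, .35 | .01, .79 |
| $\mathbf p_4$ | (0, 0, 1, 0, 0, .285) | .285, 0 | .365, 0 | .285, .115 |
| $\mathbf p_5$ | (1, 0, 0, 0, 0, 1) | 0, 1 | 0, 1 | 0, 1 |
| $\mathbf p_6$ | (1, 1, 0, 0, 0, 1) | 0, .63 | .04, .67 | 0, .89 |
| $\mathbf p_7$ | (1, 1, 2, 0, 0, 1.14) | .14, .2 | .34, .24 | .14, .69 |
| $\mathbf p_8$ | (1, 3, 1, 0, 0, 1.44) | .44, .045 | .64, .165 | .44, .94 |
| $\mathbf p_9$ | (1, 1, 0, 1, 0, .665) | .165, .295 | .205, .335 | .415, .555 |
| $\mathbf p_{10}$ | (1, 0, 2, 1, 0, .665) | .165, .095 | .325, .095 | .415, .325 |
| $\mathbf p_{11}$ | (1, 1, 1, 1, 0, .71) | .21, .055 | .33, .095 | .46, .43 |
| $\mathbf p_{12}$ | (1, 0, 0, 1, 0, .71) | .21, .71 | .21, .71 | .46, .71 |
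| $\mathbf p_{13}$ | (3, 0, 2, 3, 0, 1.505) | .005, .935 | .165, .935 | .755, 1.165 |
| $\mathbf p_{14}$ | (1, 0, 0, 1, 1, .42) | .42, .42 | .42, .42 | .17, .42 |

Let $\mathbf v(a,a')$ be the vector of the pair $(a,a')$. Write $\succeq$ for equality up to increases in $J$ and $L$.

*Low $a$.* Put $n=1-a/\tau$ and $\pi=a\tau(\varepsilon')^+$. Then

$$\mathbf v\succeq\big((1-n)\bar g-2\pi\big)\mathbf p_1+\pi\,\mathbf p_2+n\tau^3\mathbf p_3+n\bar g\,\mathbf p_4+(\pi-a^2\varepsilon')\,\mathbf p_5.\tag{18}$$

The coefficients are nonnegative because $2\tau^2\sigma\le\bar g$ and $a\le\tau$. For the last coordinate, use $\kappa\ge0.325\tau^2$ and $\tau\kappa'=0.285\bar g+0.01\tau^3$.

*High $a$.* For fixed $a$, the vector is affine in $a'$ between the breakpoints $0,\tau^3,\tau,a,1$. For each fixed $a'\in\{0,\tau^3,\tau,1\}$, it is affine in $a$. It therefore suffices to check these four values of $a'$ at $a=\tau$ and $a=1$, and to check the diagonal $a'=a$.

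At $a=\tau$,

$$\mathbf v(\tau,\tau)=\bar g\,\mathbf p_1,\qquad\mathbf v(\tau,1)\succeq\tau\sigma^2\mathbf p_1+\tau^2\sigma\,\mathbf p_2,\qquad\mathbf v(\tau,0)\succeq\bar g\,\mathbf p_{11}+\tau^3\mathbf p_{12}.$$

The last combination has $J=0$, so interpolating it with $\mathbf v(\tau,\tau)$ covers $a'=\tau^3$.

At $a=1$ we have

$$g=\sigma(\sigma^2+3\sigma\tau),\qquad\bar g=\sigma(\sigma\tau+2\tau^2),\qquad\chi=0.29\,\frac{1+3\tau}{1+\tau}\le0.58 .$$

Put $\mathbf q=\sigma[(\sigma^2+2\sigma\tau)\mathbf p_9+\sigma\tau\,\mathbf p_{11}+\tau^2\mathbf p_{13}]$. Then

$$\begin{aligned}\mathbf v(1,\tau)&=\sigma[(\sigma^2+2\sigma\tau)\mathbf p_9+\sigma\tau\,\mathbf p_1+\tau^2\mathbf p_{10}],\\\mathbf v(1,\tau^3)&=\mathbf q+\tau^3\sigma^2\mathbf p_5,\\\mathbf v(1,0)&\succeq\mathbf q+\tau^3\mathbf p_{14},\\\mathbf v(1,1)&\succeq\sigma[\sigma^2\mathbf p_6+\sigma\tau\,\mathbf p_8+2\tau^2\mathbf p_4].\end{aligned}$$

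The last line uses $1/(1+\tau)\ge\frac12+\frac\sigma4$, which gives

$$\frac{L-X}\sigma=0.005+0.275\tau^2+\frac{0.58\tau}{1+\tau}\ge0.44\sigma\tau+0.57\tau^2 .$$

On the diagonal, put $\theta=\varepsilon/\sigma$. Expanding the quadratic dependence on $\theta$ gives

$$\begin{aligned}\mathbf v(a,a)\succeq{}&(1-\theta)^2\mathbf v(\tau,\tau)+\theta^2\mathbf v(1,1)\\&+\theta(1-\theta)\,\sigma[(\sigma^2+2\sigma\tau)\mathbf p_6+2\sigma\tau\,\mathbf p_1+2\tau^2\mathbf p_7].\end{aligned}$$

Here the coefficient of $\theta(1-\theta)$ in $L-X$ is $\sigma(0.005+0.275\tau^2)\ge0.28\sigma\tau^2$. Thus every $\mathbf v(a,a')$ is valid.

**Step 4: The function $F_4$.**

*Low $a$.* We have $L'=L+a^2\varepsilon'/2$. Therefore (18) holds with $L'$ in place of $L$, after changing the last coordinates of $\mathbf p_2$ and $\mathbf p_5$ to $1.825$ and $0.5$. For $F_4$, the five vectors have

$$(\alpha,\beta)=(0,.345),\ (.325,.515),\ (.01,.27),\ (.035,0),\ (0,.5).$$

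All five pass (17).

*High $a$.* At $a'=\tau$ we have $L'=L$ and $X-\Gamma=(1-\tau^2)\varepsilon/2\ge0$. Hence $F_4\le F_1\le L'$, and $J=0$ there. We may drop $J$ elsewhere, since this only increases $F_4$. The remaining breakpoints are $a'=0,a,1$, and

$$\alpha=\tfrac14(1-\tau^2)\varepsilon+T+0.2\varepsilon'+\tfrac D2,\qquad\beta=L'-0.37g-0.285\bar g .$$

For $a'\in\{a,1\}$, we have $\alpha\ge(0.165+0.025\tau^2)\varepsilon\ge0$. The function $\beta-X/3$ is concave along $a'=a$ and affine along $a'=1$. At $(\tau,\tau)$, $(\tau,1)$ and $(1,1)$, it is at least

$$0.01\bar g,\qquad0.25\sigma,\qquad\sigma(0.21\sigma^2+0.1\sigma\tau+0.12\tau^2),$$

respectively. So $\beta\ge X/3$, and (17) holds.

For $a'=0$, we have $X=a$, and $\alpha,\beta$ are affine in $a$. At $a=\tau$, they equal $0.3\tau$ and $0.3\tau-0.155\bar g$. At $a=1$, we have $\alpha\ge0.165$ and

$$\beta=0.165\sigma+0.3\tau+\sigma(0.13\sigma^2+0.105\sigma\tau-0.07\tau^2)\ge0.165 .$$

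Thus $\alpha,\beta\ge0.14X$ along this edge, which implies (17).

This proves (16), and with it Lemma 3 and Theorem 1. □

### D. Adapting to Unknown Demand

The rounding does not use request rates. It can therefore be combined with the gradient methods of [2], [17].

**Corollary 1.** *Suppose loss rates are known and the placement may be redrawn at no cost before each request. For any fixed sequence of $N$ requests, revealed one at a time, there is a polynomial-time online policy with expected average success probability at least*

$$(1-C^{-1/2})\ \Theta\Big(\Big(\rho^*-\sqrt{2|V|\textstyle\sum_vC_v/N}\Big)^+\Big).$$

*Here $\rho^*$ is attained by the best static placement and routing in hindsight.*

*Proof:* By LP duality,

$$\rho_{(i,s)}(Y)=\min_{\theta\ge0}\Big\{\theta+\sum_vy_{vi}(A_{sv}-\theta)^+\Big\}.$$

This function is concave, with a supergradient of norm at most $\sqrt{|V|}$. The set of fractional placements has diameter at most $\sqrt{2\sum_vC_v}$. Projected online gradient ascent on concave rewards, with diameter bound $d$ and gradient bound $\gamma$, has regret at most $d\gamma\sqrt N$ at step size $d/(\gamma\sqrt N)$ [16]. Round each iterate by Theorem 2 and apply Jensen's inequality. □

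## IV. Tightness and Numerical Illustration

### A. A Matching Hardness Result

We use the theorem of Dinur and Steurer [13]: for every fixed $\eta_0>0$, it is NP-hard to approximate minimum set cover on a universe $\mathcal U$ within $(1-\eta_0)\ln|\mathcal U|$.

**Theorem 3.** *Fix a rational $\rho\in(0,1)$, an integer $C\ge1$ and $\eta>0$. Consider instances with optimum $\rho$ in which every cache has size $C$. Unless NP = RP, no randomized polynomial-time algorithm guarantees:*

*(a) expected DSR at least $\Theta(\rho)+\eta$ under dynamic routing, even when every link has the same round-trip success probability;*

*(b) expected DSR at least $(1-1/e)\rho+\eta$ under fixed routing, where each request must follow a prescribed path.*

*Proof:* We may assume $\eta<1$ is rational. Take a set system $(B_j)_{j\in\mathbb Z_n}$ on $\mathcal U$ that has a cover of size $k$. We try every value of $k$.

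Construct a network as follows.

- Each *position* $j\in\mathbb Z_n$ has $k$ caches of size $C$.
- The items are the pairs $(i,l)\in\mathbb Z_n\times\{1,\dots,C\}$.
- For each $i\in\mathbb Z_n$ and $o\in\mathcal U$, a source $(i,o)$ without storage requests the items $(i,l)$. All request rates are equal.
- The *neighbors* of source $(i,o)$ are the caches at positions $i+j$ with $o\in B_j$.

For (a), link each source to its neighbors. Add a relay adjacent to all caches, and a server for all items adjacent only to the relay. Give every link round-trip success probability $\rho$. A request succeeds with probability $\rho$ if a neighbor holds its item. Otherwise it needs at least three hops and succeeds with probability at most $\rho^3$.

For (b), prescribe a path through all the source's neighbors and then to the server. The first link has round-trip success probability $\rho$, links between caches are lossless, and the last link has round-trip success probability $\eta/2$. A request with no neighboring copy succeeds with probability at most $\eta/2$.

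Given a cover $K$, store item $(i,l)$ at the positions $i+K$. Each position receives at most $kC$ items, and every request has a neighboring copy. Hence the optimum is exactly $\rho$ in both networks.

Suppose an algorithm as in (a) or (b) exists. By repetition, we obtain with high probability a placement in which at least a fraction $1-1/e+\eta'$ of the requests have a neighboring copy, where $\eta'=\eta/4$.

The positions holding an item correspond to a subfamily of the set system. Averaged over the items, this subfamily has at most $k$ sets. So for some item, its $\ell$ sets leave uncovered a fraction at most

$$\frac2e-\frac{\ell}{ek}-\eta'\ \le\ e^{-\ell/k}-\eta' .$$

The left side is nonnegative, so $\ell\le2k$. The uncovered fraction is therefore less than one and at most $\exp(-(1+\eta'/2)\ell/k)$.

Repeat on the uncovered elements, which still have a cover of size $k$. The resulting cover has at most

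$$\frac{k\ln|\mathcal U|}{1+\eta'/2}+2k$$

sets. By [13], this implies NP = RP. □

Theorems 2 and 3(a) identify $\Theta$ as the threshold as $C\to\infty$. Theorem 3(b) matches the fixed-routing guarantee of [1]. Measured against each model's own optimum, the two thresholds differ by exactly $\rho^3/e$.

### B. Size of the Improvement

Table II evaluates the guarantees in the large-cache limit. These are worst-case formulas, not simulation results.

**Table II. Guaranteed demand satisfaction ratio**

| Optimum $\rho$ | 0.5 | 2/3 | 0.8 | 0.9 |
|---|---|---|---|---|
| Submodular bound $(1-1/e)\rho$ | 0.316 | 0.421 | 0.506 | 0.569 |
| Metric bound $1-(1+2/e)(1-\rho)$ | 0.132 | 0.421 | 0.653 | 0.826 |
| Threshold $\Theta(\rho)$ | **0.362** | **0.530** | **0.694** | **0.837** |

## V. Related Work

The factor $1-1/e$ is the standard guarantee for wireless helper caching [4], adaptive cache networks [2] and joint caching and routing [3]. See [5] for further results on general topologies. Lossy links and the throughput objective studied here come from [1].

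By (1), the failure probability $1-A_{uv}$ is a pseudometric. Minimizing unsatisfied demand is thus a metric data placement problem [7], for which [8] gives a $(1+2e)$-approximation. Such results yield bounds linear in $1-\rho$, which become vacuous when the optimum itself loses many requests.

The closest technical work concerns $k$-median. Byrka et al. [9] introduced the iterative process that opens a facility and removes nearby fractional mass. OpenAI [10] reached the optimal factor $1+2/e$ using a tapered removal rule, a time-dependent potential and the retention of better surviving assignments. Hajiaghayi, Mahdian and Mirrokni [11] gave a version that opens one facility at a time. Our removal rule, the function $H$ and the accounting in Lemma 2 are adapted from these works.

Their comparison inequality treats additive distances, and we do not use it. Here the detour value is a product of three probabilities, and the inequality must be tight for every mean $\tau$. The new elements are the cubic potential, the reserve $\zeta(m-\nu)^2$, the choice between two continuation bounds at $\tau^3$, and Lemma 3.

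Lemma 1 and the eviction step are contention-resolution arguments in the style of [15] and [14], respectively. The one-hop versus three-hop construction and the repeated covering argument in Theorem 3 are due to Guha and Khuller [12]. We use cyclic shifts to convert their global budget into individual cache capacities.

## VI. Conclusion and Future Work

### A. Conclusion

For large caches with independent, known losses and unrestricted routing, the polynomial-time throughput threshold is $(1-1/e)\rho+\rho^3/e$, assuming NP ≠ RP. It is attained by a rounding that depends only on the fractional placement and the loss rates, and that protects each request individually.

### B. Future Work

Three questions remain open. First, our hardness result holds for every cache size, but our algorithm loses a factor $1-C^{-1/2}$, so the threshold for small caches is not settled. Second, the delivery-cost metric RCS of [1] need not obey a symmetric composition law such as (1), and our theorems do not cover its weighted combination with throughput. Third, Corollary 1 coordinates the rounding of each item across the network and does not charge for moving replicas. It would be valuable to reach the same threshold with local decisions and few replacements.

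## References

[1] W. Chu, Z. Yu, J. C. S. Lui, and Y. Lin, "Jointly optimizing throughput and content delivery cost over lossy cache networks," *IEEE Trans. Commun.*, vol. 69, no. 6, 2021.

[2] S. Ioannidis and E. Yeh, "Adaptive caching networks with optimality guarantees," in *Proc. ACM SIGMETRICS*, 2016.

[3] S. Ioannidis and E. Yeh, "Jointly optimal routing and caching for arbitrary network topologies," *IEEE J. Sel. Areas Commun.*, vol. 36, no. 6, 2018.

[4] K. Shanmugam, N. Golrezaei, A. G. Dimakis, A. F. Molisch, and G. Caire, "FemtoCaching: Wireless content delivery through distributed caching helpers," *IEEE Trans. Inf. Theory*, vol. 59, no. 12, 2013.

[5] T. Xie, S. Thakkar, T. He, P. McDaniel, and Q. Burke, "Joint caching and routing in cache networks with arbitrary topology," in *Proc. IEEE ICDCS*, 2022.

[6] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák, "Maximizing a monotone submodular function subject to a matroid constraint," *SIAM J. Comput.*, vol. 40, no. 6, 2011.

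[7] I. Baev, R. Rajaraman, and C. Swamy, "Approximation algorithms for data placement problems," *SIAM J. Comput.*, vol. 38, no. 4, 2008.

[8] S. R. Etesami, "An improved $(1+2e)$-approximation algorithm for metric data placement," arXiv:2611.13224, 2026.

[9] J. Byrka, Y. Guo, Y. Hu, S. Li, C. Wan, and Z. Wang, "$k$-Clustering via iterative randomized rounding," arXiv:2604.06046, 2026.

[10] OpenAI, "The approximation threshold for metric $k$-median," preprint, github.com/openai/math, Sep. 2026.

[11] M. Hajiaghayi, M. Mahdian, and V. Mirrokni, "Metric facility location at the approximation threshold," arXiv:2611.35229, 2026.

[12] S. Guha and S. Khuller, "Greedy strikes back: Improved facility location algorithms," *J. Algorithms*, vol. 31, no. 1, 1999.

[13] I. Dinur and D. Steurer, "Analytical approach to parallel repetition," in *Proc. ACM STOC*, 2014.

[14] C. Chekuri, J. Vondrák, and R. Zenklusen, "Submodular function maximization via the multilinear relaxation and contention resolution schemes," *SIAM J. Comput.*, vol. 43, no. 6, 2014.

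[15] M. Feldman, O. Svensson, and R. Zenklusen, "Online contention resolution schemes," in *Proc. ACM-SIAM SODA*, 2016.

[16] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *Proc. ICML*, 2003.

[17] G. S. Paschos, A. Destounis, and G. Iosifidis, "Online convex optimization for caching networks," arXiv:2001.06351, 2020.
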